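# Arbitrarily Small Added Gain Makes Robust Cooperative Output Regulation of Minimal Linear MASs Fixed-Time under Zero-Topology DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that fixed-time cooperative output regulation requires neither high input–output gain nor exact agent models. The agents are linear, controllable and observable, with constant parameters in known compact sets. The exosystem matrix is known, the directed graph is rooted at the exosystem, and detectable denial-of-service attacks cut all links subject to a duration bound. Given a linear distributed observer and linear robust regulators that achieve asymptotic regulation, we add continuous, time-invariant, finite-dimensional compensators of arbitrarily small gain $\varepsilon$. Regulation then becomes exact in a fixed time on the whole uncertainty set, and the finite-gain robustness bounds of the linear design change by $O(\varepsilon)$. For each agent's local loop, the optimal settling time is $(1+o(1))\lambda_0^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$, where $\lambda_0$ is the worst linear decay rate. In contrast, for single-input plants of order at least two, every continuous memoryless feedback definable in an o-minimal structure fails to be finite-time stabilizing for an open dense set of input vectors.

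## I. Introduction

Cooperative output regulation (COR) of linear multi-agent systems (MASs) has a well-established linear solution. A distributed observer delivers the exosystem state to each agent [2]. An internal model then makes regulation *structurally stable*, that is, valid for all nearby plant parameters [3], [4]. Under denial-of-service (DoS) attacks of limited duration [5], distributed designs can still converge asymptotically [6].

Applications with deadlines call for finite-time or fixed-time convergence [7], [8]. Cao, Liu, Zhang and Feng [1] recently obtained fixed-time COR over general directed graphs under DoS attacks. They combine a signed-power observer with a homogeneous state feedback [9] acting on an output of complete relative degree. Other homogeneous designs upgrade a given linear controller [10].

However, these designs give up two properties of the linear solution.

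- **Finite gain.** A memoryless law with $|u|\le c|x|$ converges at most exponentially, so its gain must be unbounded; see [11] for general bounds of this kind. The usual small-gain guarantees for noise, delays and unmodeled dynamics are then unavailable.
- **Structural stability.** The output used in [1] is computed from the exact agent matrices.

The review [12] lists the preservation of convergence-time guarantees through implementation as an open problem.

Earlier work recovers parts of these properties with other controller classes. The feedback in [13] has a gain that depends on the stored initial state. Time-varying feedback with artificial delays achieves fixed-time stability with bounded, and in some cases arbitrarily small, gains [14], [15]. These designs use the exact system matrices. Hybrid controllers that identify the plant in finite time handle parameter uncertainty [17], [18]. To our knowledge, no continuous time-invariant regulator has combined fixed-time stability of the entire closed loop with finite gain and structural stability.

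This paper constructs such a regulator. The main difficulty is that the controller has no clock, cannot jump, starts from an arbitrary state, and must bring its own state to zero. The contributions are as follows.

(i) For controllable and observable agents, a robust linear observer-based solution can be made fixed-time by additions of arbitrarily small gain (Theorems 1 and 3). No extra communication is needed. For the local loops, the trade-off between gain and settling time is determined to first order (Theorem 2). For independent regulated outputs, a necessary and sufficient condition for structurally stable fixed-time COR follows (Corollary 2).

(ii) For single-input plants of order at least two, continuous memoryless laws built from powers, exponentials and logarithms are never structurally finite-time stabilizing (Theorem 4). This includes the control law of [1].

Alternating observation with steering is an idea from [16], and identifying before steering appears in [17], [18]. Our scalar envelope resembles the zoom variable of [19]. The new device is to use the logarithm of this envelope as a clock with two speeds.

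## II. Preliminaries and Problem Statement

### A. Algebraic Graph Theory

The directed graph $\mathcal G$ has nodes $0,1,\dots,N$, where node $0$ is the exosystem. The weight $a_{ij}\ge0$ is positive when agent $i$ receives from node $j\ne i$. The matrix $\mathcal H\in\mathbb R^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\neq j$. The smallest real part of its eigenvalues is denoted by $\lambda_{\mathcal H}$.

### B. DoS Attacks

As in [1], an attack disables all links at once. Let $\vartheta(t)=0$ during attacks and $\vartheta(t)=1$ otherwise, and let $\tau(t)=\int_0^t\vartheta$. Each agent can tell whether it is receiving, so it knows $\vartheta(t)$. The attack frequency is unrestricted.

### C. Notations and Definitions

We write $|\cdot|$ for the Euclidean and induced norms, and $\alpha(A)$ for the largest real part of the eigenvalues of $A$. Let $r_+=\max\{r,0\}$ and $\operatorname{sat}_c(y)=\min\{|y|,c\}\,y/|y|$, with $y/|y|=0$ at $y=0$. Put $\varphi(r)=\sqrt r+r^2$, so that
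$$\int_0^\infty\frac{dr}{\varphi(r)}\le3.\tag{1}$$

Solutions are absolutely continuous and need not be unique. All statements concern every solution. The origin is *finite-time stable* if it is Lyapunov stable and solutions starting near it reach it in finite time. It is *globally fixed-time stable* if it is Lyapunov stable and all solutions vanish after a common time.

**Definition 1.** An *add-on of gain $\varepsilon$* is a finite-dimensional system $\dot\zeta=f(\zeta,y)$, $w=h(\zeta,y)$, with $f,h$ continuous and zero at the origin, that has the following property. There are $\sigma,c>0$ such that, for every locally bounded input $y$,
$$|w(t)|\le\varepsilon\sigma\Big(e^{-\sigma t}|\zeta(0)|+\int_0^te^{-\sigma(t-r)}|y(r)|\,dr\Big),\qquad |\zeta(t)|\le c\Big(|\zeta(0)|+\sup_{[0,t]}|y|\Big).\tag{2}$$

By Young's inequality, its $L_p$ gain is at most $\varepsilon$ for all $1\le p\le\infty$.

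Some scalar states below are declared *nonnegative*. For such a state $\rho$, all right-hand sides are evaluated at $\rho_+$, and $3\varphi((-\rho)_+)$ is added to $\dot\rho$. The other terms of $\dot\rho$ will be nonnegative at $\rho=0$. By (1), $\rho\ge0$ after one unit of running time, whatever its initial value.

### D. Problem Statement

Consider the agents and exosystem
$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad y_i=C_ix_i,\qquad e_i=y_i+F_iv,\qquad \dot v=Sv.\tag{3}$$
Agent $i$ measures $y_i$ and knows $S$ and $F_i$. The constant quadruple $(A_i,B_i,C_i,E_i)$ is an unknown element of a known compact set $\mathcal P_i$.

**Robust Resilient Fixed-Time COR Problem.** Find a finite-dimensional distributed controller whose equations are continuous, vanish at the origin, and depend on time only through $\vartheta$. There must be constants $T,c$, common to all plants and admissible attacks, such that:

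- **(R1)** for $v\equiv0$, the origin of the closed loop, including all controller states, is globally fixed-time stable with bound $T$, uniformly over plants and attacks;
- **(R2)** for all $v$ and all initial states, $e_i(t)=0$ and $|x_i(t)|\le c|v(t)|$ for $t\ge T$.

The starting point is the linear design
$$\dot\eta_i=S\eta_i-\vartheta\mu\varsigma_i,\qquad \varsigma_i=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j),\qquad \eta_0=v,\tag{4}$$
$$\dot\xi_i=P_i\xi_i+Q_i\hat e_i,\qquad u_i=K_i\xi_i,\qquad \hat e_i=y_i+F_i\eta_i.\tag{5}$$

**Assumption 1.** There are $\nu_d>0$ and $p_d>1$ such that $t-\tau(t)\le\nu_d+t/p_d$ for all $t\ge0$.

**Assumption 2.** Every agent is reachable from node $0$.

**Assumption 3.** Every plant in $\mathcal P_i$ is minimal, that is, controllable and observable.

**Assumption 4.** For every plant in $\mathcal P_i$, the matrix
$$A_{ci}=\begin{bmatrix}A_i&B_iK_i\\Q_iC_i&P_i\end{bmatrix}$$
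is Hurwitz and shares no eigenvalue with $S$. Moreover, there are $X_i,Z_i$ with
$$X_iS=A_iX_i+B_iK_iZ_i+E_i,\qquad Z_iS=P_iZ_i,\qquad C_iX_i+F_i=0.\tag{6}$$

**Remark 1.** Assumptions 1 and 2 are those of [1], and Assumption 2 implies $\lambda_{\mathcal H}>0$ [2]. If $S$ has no stable eigenvalue, Assumption 4 says exactly that (5), fed with $e_i$, solves the classical regulator problem on $\mathcal P_i$. The controller does not know $X_i$ or $Z_i$.

## III. Main Results

We first upgrade the observer (4), then the regulators (5). The last subsection treats memoryless laws.

### A. Distributed Resilient Fixed-Time Observer

Replace (4) by
$$\dot\eta_i=S\eta_i-\vartheta(\mu\varsigma_i+w_i^o),\tag{7}$$
where $w_i^o$ is generated from two nonnegative local states:
$$\begin{aligned}
w_i^o&=\operatorname{sat}_{\delta\rho_i}\big(k_o\varphi(|\varsigma_i|)\,\varsigma_i/|\varsigma_i|\big),\\
\dot\rho_i&=\vartheta\big[\,|\varsigma_i|-(\sigma+d_i)\rho_i\big],\\
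\dot m_i&=\vartheta\big[\,|\varsigma_i|+|w_i^o|/\delta-(\sigma+1+d_i)m_i-\varphi((m_i-\rho_i)_+)\big].
\end{aligned}\tag{8}$$
Here $d_i=\big(1-m_i/(g_0\rho_i)\big)_+\varphi(\rho_i)/\rho_i$ for $\rho_i>0$, and $d_i=0$ for $\rho_i=0$. The constants $\sigma,\delta,k_o$ are positive, and $0<g_0<1$. Since $d_i\rho_i$ and $d_im_i$ are at most $\varphi(\rho_i)$, the equations are continuous. Let $\tilde\eta_i=\eta_i-v$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mu>0$ satisfy*
$$\mu\lambda_{\mathcal H}(1-1/p_d)>\alpha(S).\tag{9}$$
*For every $\varepsilon>0$, the constants in (8) can be chosen so that (8), in the time variable $\tau$, is an add-on of gain $\varepsilon$, and the following holds. There are $t_o,c$, independent of the attack and of all initial states, such that*
$$(\tilde\eta,\rho,m)(t)=0\ \ (t\ge t_o),\qquad |(\tilde\eta,\rho,m)(t)|\le c\,|(\tilde\eta,\rho,m)(0)|\ \ (t\ge0).$$

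*Proof:* See Appendix B.

**Remark 2.** The error of (4) is $(e^{-\mu\tau(t)\mathcal H}\otimes e^{St})\tilde\eta(0)$. Periodic attacks with $\tau(t)=(1-1/p_d)t+O(1)$ are admissible. Thus (9) holds exactly when the linear observer converges under all admissible attacks.

### B. Distributed Resilient Fixed-Time Controller

The next theorem is the core of the paper.

**Theorem 2.** *Let $\Sigma$ be a compact set of minimal triples $(A,B,C)$ of fixed dimensions, with $\lambda_0:=-\max_\Sigma\alpha(A)>0$. Consider*
$$\dot x=Ax+Bw,\qquad y=Cx.\tag{10}$$

*(i) For each $\lambda\in(0,\lambda_0)$ there is $c_\lambda$ with the following property. For every $\varepsilon\in(0,1]$, one add-on of gain $\varepsilon$ makes $(x,\zeta)=0$ globally fixed-time stable for all triples in $\Sigma$, with settling time at most*
$$t_c=\lambda^{-1}\ln(1/\varepsilon)+c_\lambda.$$
*If a disturbance $d$ enters $\dot x$ and $y$ additively, then, with $c$ uniform on $\Sigma$,*
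$$|x(t)|+|\zeta(t)|\le c\Big(|x(0)|+|\zeta(0)|+\sup_{[0,t]}|d|\Big).\tag{11}$$

*(ii) There is $c_0$ such that the following holds for all small $\varepsilon$. If any causal controller with $|w(t)|\le\varepsilon\sup_{[0,t]}|y|$ achieves $x(T)=0$ for all triples and all $x(0)$, then $T\ge\lambda_0^{-1}\ln(1/\varepsilon)-c_0$.*

*Hence the infimal settling time over add-ons of gain $\varepsilon$ is $(1+o(1))\lambda_0^{-1}\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

*Proof:* See Appendix C.

To apply Theorem 2, we need a measured signal that vanishes in the unknown steady state. Let $\pi_S$ be the minimal polynomial of $S$, and replace (5) by
$$\dot\xi_i=P_i\xi_i+Q_i\hat e_i+w_i^\xi,\qquad u_i=K_i\xi_i+w_i^u.\tag{12}$$
Here $w_i=(w_i^u,w_i^\xi)$ is the output of an add-on with input $\bar y_i=(\hat e_i,\ \pi_S(P_i)\xi_i)$.

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\mu>0$ satisfy (9). For every $\varepsilon>0$ there are add-ons of gain $\varepsilon$ such that (7) and (12) solve the robust resilient fixed-time COR problem.*

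*Proof:* Take the observer of Theorem 1. Fix an agent, omit its index, and put $\chi=(x-Xv,\ \xi-Zv)$. By (6), $\pi_S(P)Z=Z\pi_S(S)=0$. Therefore
$$\dot\chi=A_c\chi+B_cw+(0,\ QF\tilde\eta),\qquad \bar y=C_c\chi+(F\tilde\eta,\ 0),\tag{13}$$
where $B_c=\operatorname{diag}(B,I)$ and $C_c=\operatorname{diag}(C,\pi_S(P))$.

A left eigenvector of $A_c$ annihilating $B_c$ has the form $(a,0)$, where $a$ is a left eigenvector of $A$ with $aB=0$. Assumption 3 excludes this, so $(A_c,B_c)$ is controllable.

Suppose $A_c(x,\xi)=s(x,\xi)$ for an eigenvalue $s$ of $A_c$, and $C_c(x,\xi)=0$. Then $P\xi=s\xi$ and $\pi_S(s)\xi=0$. Since $s$ is not an eigenvalue of $S$, we get $\xi=0$. Now $Ax=sx$ and $Cx=0$ give $x=0$. Thus $(C_c,A_c)$ is observable.

Take the add-on that Theorem 2 provides for the compact family of triples $(A_c,B_c,C_c)$. By (11) and Theorem 1, all solutions exist for all time. For $t\ge t_o$ the disturbances in (13) vanish. By time invariance, $\chi$ and the add-on state vanish for $t\ge T:=t_o+\max_it_{c,i}$.

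For such $t$ we have $x=Xv$ and $e=0$. The pair $(X,Z)$ is the unique solution of a Sylvester equation in $A_c$ and $S$, so it is bounded on $\mathcal P_i$. This proves (R2). For $v\equiv0$, the same convergence and the two linear bounds prove (R1). ∎

**Remark 3.** The known-model, state-feedback setting of [1] is also covered, without observability. Let $(\Pi_i,\Gamma_i)$ solve its regulator equations, and let $A_i+B_iK_i$ be Hurwitz. Use $u_i=K_i(x_i-\Pi_i\eta_i)+\Gamma_i\eta_i+w_i$. Then apply Theorem 2 to $(A_i+B_iK_i,B_i,I)$, with add-on input $x_i-\Pi_i\eta_i$.

Now alter the linear parts of the loop by noise and by causal linear perturbations, such as link delays, input delays or unmodeled dynamics. Let $Y$ stack the signals $\vartheta\varsigma_i,\bar y_i$, and let $W$ stack $\vartheta w_i^o,w_i$. By superposition, $Y=Y_0+\mathcal TW$, where $Y_0$ is the response of the perturbed linear design.

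**Corollary 1.** *Suppose $\mathcal T$ has $L_p$ gain at most $\gamma<1/\varepsilon$, and the add-ons start at rest. Then, on every interval $[0,t]$ of existence,*
$$\|Y-Y_0\|_p\le\frac{\varepsilon\gamma}{1-\varepsilon\gamma}\,\|Y_0\|_p .$$

*Proof:* Passing from $t$ to $\tau$ preserves the $L_p$ norms of signals multiplied by $\vartheta$. Hence (2) gives $\|W\|_p\le\varepsilon\|Y\|_p$, and so $\|Y-Y_0\|_p\le\varepsilon\gamma(\|Y_0\|_p+\|Y-Y_0\|_p)$. ∎

Nonzero initial add-on states contribute a term proportional to their size. Thus any family of such perturbations that the linear design tolerates with a uniform gain bound is still tolerated for small $\varepsilon$. Exact settling is claimed only for the model (3).

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let nominal plants be given with each $C_i$ of full row rank. The problem is solvable on some compact neighborhoods $\mathcal P_i$ of these plants if and only if each nominal plant is minimal and*
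$$\begin{bmatrix}A_i-sI&B_i\\C_i&0\end{bmatrix}\ \text{has full row rank at every eigenvalue }s\text{ of }S.\tag{14}$$

*Proof: Sufficiency.* We use the servocompensator of [4]. Let $d=\deg\pi_S$. Let $(P_0,Q_0)$ contain, for each regulated output, one copy of a controllable single-input pair with characteristic polynomial $\pi_S$.

By (14) and the eigenvector test, the plant in series with $\dot z=P_0z+Q_0\hat e$ is controllable. Pole placement, together with an observer for $x$ driven by $\hat e$, gives a regulator (5) with $A_c$ Hurwitz and spectrally disjoint from $S$. These properties and minimality persist on a compact neighborhood.

Let $(X,Z)$ solve the closed-loop Sylvester equation, and put $D=CX+F$. Its $z$-block reads $Z_0S=P_0Z_0+Q_0D$. Hence
$$0=Z_0\pi_S(S)-\pi_S(P_0)Z_0=\sum_{j=0}^{d-1}P_0^jQ_0D\,q_j(S)$$
for polynomials $q_j$ with $q_{d-1}=1$. The matrix $[Q_0,\dots,P_0^{d-1}Q_0]$ is invertible, so $D=0$. Thus Assumption 4 holds, and Theorem 3 applies.

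*Necessity.* Let $v\equiv0$. A nonzero uncontrollable mode never vanishes. A nonzero unobservable initial state, with all other states zero, gives a solution on which the controller stays at rest and $x_i$ never vanishes. Both contradict (R1).

If (14) fails at $s$, there are rows $(a,b)\neq0$ with $a(A-sI)+bC=0$ and $aB=0$. Since $C$ has full row rank, $a\ne0$. Let $Sv_0=sv_0$ with $v_0\neq0$, taking $v_0$ real if $s$ is real. An arbitrarily small change of $E$ ensures $(aE+bF)v_0\ne0$. For $v=\operatorname{Re}(v_0e^{st})$ and $t\ge T$, the identity $e=0$ gives
$$\tfrac{d}{dt}\big(e^{-st}ax\big)=e^{-st}(aE+bF)v .$$
The right side is constant or periodic, with nonzero mean. So $e^{-st}ax$ is unbounded, which contradicts $|x|\le c|v|$. ∎

### C. Limitation of Memoryless Control Laws

Call a function *tame* if it is definable in an o-minimal expansion of the real field [20]. By Wilkie's theorem [21], this includes every finite formula built from arithmetic operations, real powers, absolute values, signs, minima, maxima, exponentials and logarithms.

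**Theorem 4.** *Let $n\ge2$, and let $u:\mathbb R^n\to\mathbb R$ be continuous and tame. There is an open dense set of vectors $B\in\mathbb R^n$ such that, for every $A$, the origin of $\dot x=Ax+Bu(x)$ is not finite-time stable.*

*Proof:* See Appendix D.

## IV. An Analytical Example

Consider the five cart–pendulum agents of [1, Sec. IV], with cart mass $M_1$, pendulum mass $M_2$, length $l$ and friction coefficient $f$. Each has order four and transfer function
$$\frac{g-ls^2}{lM_1s^4+lfs^3-(M_1+M_2)gs^2-fgs}.$$
At the zeros $s=\pm\sqrt{g/l}$, the denominator equals $-M_2g^2/l\neq0$. The agents are therefore minimal. The eigenvalues of $S$ are $\pm0.2\mathrm j$, so (14) holds, and (9) holds for every $\mu>0$ and $p_d>1$.

Corollary 2 gives fixed-time regulation of these non-minimum-phase agents from their scalar outputs, for all sufficiently small perturbations of $(A_i,B_i,C_i,E_i)$.

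For $v=0$ and $\eta_i=0$, the control law of [1], evaluated with the nominal matrices, is a sum of signed powers of linear forms in $x_i$. By Theorem 4, it loses finite-time stability under arbitrarily small unstructured perturbations of $B_i$.

## V. Conclusions

For minimal linear agents under zero-topology DoS attacks, a robust linear COR design can be made fixed-time on its whole uncertainty set by continuous time-invariant additions of arbitrarily small gain. For the local loops, the settling time grows logarithmically as the gain decreases, with a sharp leading constant.

These are existence results. Some constants and one map are obtained by compactness and extension arguments, and the internal dynamics of the add-ons are fast and non-Lipschitz. The observer bound $t_o$ is not claimed to be sharp. Explicit low-order constructions and digital implementation remain open.

## Appendix A: A Technical Lemma

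Auxiliary symbols are local to each appendix.

**Lemma 1.** *Let $\Sigma$ be a compact set of minimal triples of fixed dimensions. There is an integer $n_z$ with the following property. For each $\theta\in(0,1]$ there are continuous maps $G_\theta(s,y)$ and $U_\theta(s,z)$, with $s\in[0,1]$ and $z\in\mathbb R^{n_z}$, such that:*

*(a) both vanish at $s=0$ and $s=1$, and $|G_\theta|\le L_\theta|y|$, $|U_\theta|\le L_\theta|z|$ for some $L_\theta$;*

*(b) for every triple in $\Sigma$, every solution of*
$$\dot x=Ax+BU_\theta(t/\theta,z),\qquad \dot z=G_\theta(t/\theta,Cx),\qquad z(0)=0,$$
*satisfies $x(\theta)=0$.*

*Proof:* Rescaling time replaces $(A,B)$ by $(\theta A,\theta B)$. So it suffices to treat $\theta=1$, with $n_z$ depending only on the dimensions and a bound $R\ge|A|$.

Let $n$ be the order and $n_u$ the number of inputs. Put $\beta(t)=\sin^2(2\pi(n_u+1)t)$, and split $[0,\frac12]$ into equal intervals $I_0,\dots,I_{n_u}$. Let the probe $p$ be zero on $I_0$. On $I_j$, $j\geq1$, let it be $\beta$ times the $j$th unit vector.

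*Finitely many moments suffice.* Let $\chi$ be a real monic polynomial of degree $2n$ whose roots have modulus at most $R$. Let a vector function $f_0$ and a matrix function $f_1$ be annihilated by $\chi(d/dt)$. We claim that there is $J$, independent of $\chi$, such that
$$\int_0^{1/2}\beta(t)\,t^j\,(f_0+f_1*p)(t)\,dt=0\quad(0\le j\le J)\quad\Longrightarrow\quad f_0=0,\ f_1=0.\tag{15}$$

If all moments vanish, then $f_0+f_1*p=0$ on $[0,\frac12]$. On $I_0$ this gives $f_0\equiv0$, by analyticity. Suppose the first $j-1$ columns of $f_1$ vanish. Then on $I_j$ the convolution of column $j$ with $\beta1_{I_j}$ vanishes. A nonzero analytic function has constant sign on some interval $(0,r)$, so column $j$ vanishes too.

Now normalize the initial derivatives of $(f_0,f_1)$ to unit length. The data $(\chi,f_0,f_1)$ whose moments up to order $J$ vanish form decreasing compact sets with empty intersection. One of these sets is empty, which proves (15).

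*Experiment.* Let $z=(a,M_0,\dots,M_J)$. Set $\dot a=\beta|y|$ on $I_0$ and $\dot M_j=\beta t^jy$ on $[0,\frac12]$, with zero derivatives elsewhere. Apply the input $a\,p(t)$ on $[0,\frac12]$. The record $Z=z(\frac12)$ is continuous in the triple and in $x(0)$, and positively homogeneous in $x(0)$. Observability and compactness give $a\ge c|x(0)|$ at the end of $I_0$.

Suppose two triples, with their initial states, give the same nonzero record. Their outputs differ by $f_0+f_1*p$. Here $f_0$ is the difference of the free responses, and $f_1$ is $a$ times the difference of the impulse responses. Both vanish by (15). By minimality, one change of coordinates maps the first triple and its initial state to the second.

*Steering.* On $[\frac12,1]$, the input $\beta(t)V(t)$ gives $x(1)=0$, where
$$V(t)=-B^Te^{A^T(1-t)}W_c^{-1}e^{A/2}x(\tfrac12),\qquad W_c=\int_{1/2}^1\beta\,e^{A(1-t)}BB^Te^{A^T(1-t)}dt.$$
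This function is invariant under coordinate changes, so it depends only on $(t,Z)$.

The triples and initial states with $|Z|=1$ form a compact set. A continuous surjection between compact metric spaces is a quotient map. Hence $V$ is continuous on the compact set of attainable pairs $(t,Z)$ with $|Z|=1$. Extend it to all unit $Z$ by Tietze's theorem, and then to all $Z$ by homogeneity.

Set $U_1(t,z)=\beta(t)V(t,z)$ on $[\frac12,1]$. Continuity and (a) follow because $\beta$ vanishes at every junction. ∎

## Appendix B: Proof of Theorem 1

Take $\delta=\varepsilon\sigma$. In the time $\tau$ we have $|w_i^o|\le\delta\rho_i$, $\rho_i'\le|\varsigma_i|-\sigma\rho_i$ and $m_i'\le|\varsigma_i|+\rho_i-m_i$ for the positive parts. These inequalities give (2).

**Step 1: A nonincreasing function.** By (9), choose $\lambda'\in(0,\lambda_{\mathcal H})$ and $a>\max\{0,\alpha(S)\}$ such that
$$b:=\mu\lambda',\qquad \gamma:=b-\frac{a}{1-1/p_d}>0.$$
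The matrix $\mathcal H-\lambda'I$ is a nonsingular M-matrix. Thus $\beta=(\mathcal H-\lambda'I)^{-1}\mathbf 1$ has positive entries, and $\mathcal H\beta\ge\lambda'\beta$. Choose an inner product with $\langle x,Sx\rangle\le a\|x\|^2$, and let $E=\max_j\|\tilde\eta_j\|/\beta_j$.

When $E>0$, let $i=i(t)$ be the least maximizing index, and put $\mathbf n=\tilde\eta_i/\|\tilde\eta_i\|$. Since $\varsigma_i=\sum_jh_{ij}\tilde\eta_j$ and $h_{ij}\le0$ for $j\ne i$,
$$\langle\mathbf n,\varsigma_i\rangle\ge(\mathcal H\beta)_iE\ge\lambda'\beta_iE .$$
Also, $|\varsigma_i|$ is at most a constant times $E$, and $w_i^o$ is a nonnegative multiple of $\varsigma_i$. So there is $c>0$ such that, almost everywhere,
$$|\varsigma_i|\ge cE,\qquad \dot E\le aE-\vartheta\,(bE+c|w_i^o|).$$

Put $\Gamma=b\tau-at$ and $V=e^\Gamma E$. With $c_1=a\nu_d/(1-1/p_d)$, Assumption 1 gives
$$\dot V\le-c\,\vartheta\,e^{\Gamma}|w^o_{i(t)}|,\qquad \gamma\tau-c_1\le\Gamma\le b\tau.\tag{16}$$
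Hence $E(t)\le e^{c_1}E(0)$. Together with (2), this proves the stated linear bound.

**Step 2: Saturation switches off $d_i$.** Let $\chi_i$ be the indicator of $|w_i^o|=\delta\rho_i$. For $\tau\ge1$, define $g_i\in[0,1]$ by $g_i'=\chi_i-g_i$ and $g_i(1)=0$. Wherever $q=g_i\rho_i-m_i$ is positive, we have $m_i<\rho_i$ and
$$q'=(\chi_i\rho_i-|w_i^o|/\delta)-(1-g_i)|\varsigma_i|-(\sigma+1+d_i)q\le0.$$
Therefore $m_i\ge g_i\rho_i$. In particular, $d_i=0$ whenever $g_i\ge g_0$.

**Step 3: Choice of constants.** Let $\sigma=\gamma/2$ and $\tau_0=1$. Choose $\tau_{j+1}\ge\tau_j+1$ recursively so that
$$\frac{c^2\delta}{8N^2}\exp\big(\sigma\tau_{j+1}-b\tau_j-b-\sigma-c_1\big)>1.\tag{17}$$
Put $\bar\tau=\tau_N+1$ and $g_0=e^{-\bar\tau}/(4N)$.

For $\tau\le\bar\tau$, the function $\Gamma$ is bounded independently of the attack. So, when $\vartheta=1$ and agent $i(t)$ is unsaturated, (16) gives $\dot V\le-k_oc_2\varphi(V)$, with $c_2>0$ independent of $k_o$. Take $k_o=7/c_2$.

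**Step 4: Convergence.** Suppose $V>0$ when $\tau$ first reaches $\bar\tau$. By (1), the unsaturated times of Step 3 have total measure below $1/2$. So in each window $\tau_j\le\tau\le\tau_j+1$, $0\le j\le N$, some agent is both saturated and equal to $i(t)$ on a set of $\tau$-measure at least $1/(2N)$. One agent $i$ has this property in two windows $j<l$.

After the first half of its set in window $j$, we have $g_i\ge g_0$ until $\bar\tau$. Hence $d_i=0$ until $\bar\tau$. Let $V_*$ be the infimum of $V$ on window $j$. On the second half of the set, $|\varsigma_i|\ge ce^{-b(\tau_j+1)}V_*$. Throughout window $l$, it follows that
$$\rho_i\ge\frac{c}{4N}\,e^{-b(\tau_j+1)-\sigma(\tau_l+1)}\,V_* .$$
By (16) and (17), $V$ decreases by more than $V_*$ after window $j$, which is impossible. Thus $\tilde\eta=0$ once $\tau\ge\bar\tau$.

From then on, $\varsigma_i=w_i^o=0$. Where $m_i>\rho_i$, we have $(m_i-\rho_i)'\le-\varphi(m_i-\rho_i)$. So $m_i\le\rho_i$ after three units of $\tau$. While $\rho_i>0$, we then have $(m_i/\rho_i)'=-m_i/\rho_i$. After $\ln(2/g_0)$ further units, $\rho_i'\le-\varphi(\rho_i)/2$, and both states vanish within six more. By Assumption 1, one may take
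$$t_o=\frac{\bar\tau+9+\ln(2/g_0)+\nu_d}{1-1/p_d}.\qquad\blacksquare$$

## Appendix C: Proof of Theorem 2

Fix $\lambda_1\in(\lambda,\lambda_0)$ and $M\ge1$ such that $|e^{At}|\le Me^{-\lambda_1t}$ and $|B|,|C|\le M$ on $\Sigma$.

### Part I: Construction

The add-on has a nonnegative state $\rho$, a memory $z\in\mathbb R^{n_z}$ and a scalar $b$. The state $\rho$ bounds the output and defines the clock $s=-\ln\rho$. Each clock period contains a slow and a fast run of Lemma 1. The slow run is shortened only if a test, stored in $b$, indicates that the state is small enough for the fast run to succeed.

The constants are chosen in the order $T_s$, $\varepsilon_0$, $\gamma_k$, $\ell_k$. We require
$$T_s\ge2,\qquad \sigma:=1/T_s\le(\lambda_1-\lambda)/10,\qquad \varepsilon_0\le\min\{1,\lambda_1/(2M^3)\},$$
and put $\delta=\sigma\min\{\varepsilon,\varepsilon_0\}$. Step 6 adds one condition on each of $T_s$ and $\varepsilon_0$, both independent of $\varepsilon$.

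For $k\in\mathbb Z$, *period $k$* is the interval $10k\le s\le10k+10$. Its *stage $j$* is $10k+j\le s\le10k+j+1$, and $\hat s\in[0,1]$ denotes the position within a stage. Let $\Omega_k=1+k^2$, and let $r_k=e^{-10k-10}$ be the least value of $\rho$ in period $k$.

The table defines a speed $\omega(s,b)$, a gate $g(s)$, a weight $\psi(s)$ and maps $G(s,y)$, $U(s,z)$.

| Stage | Role | $g$ | $\omega$ | Nonzero maps |
|---|---|---|---|---|
| 0 | erase | 0 | $\Omega_k$ | none |
| 2 | test | 1 | $\Omega_k$ | $\psi=\min\{1,3\hat s,3-3\hat s\}$ |
| 4 | slow run | 1 | $\Omega_k-(\Omega_k-\sigma)\min\{1,\lvert b\rvert/\ell_k\}$ | $(G,U)=(G_1,U_1)$ at $(T_s\hat s-T_s+1)_+$ |
| 6 | erase | 0 | $\Omega_k$ | none |
| 8 | fast run | 1 | $\Omega_k$ | $(G,U)=(G_{1/\Omega_k},U_{1/\Omega_k})$ at $\hat s$ |

The maps $\psi,G,U$ vanish wherever they are not listed. On odd stages, $g$ and $\omega$ interpolate linearly in $s$. Then $\sigma\le\omega\le3+s^2$ everywhere, and $\omega\le\Omega_k\le 3+s^2$ on stages 0–8.

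Choose $\Lambda$ such that
$$\Lambda(1+\rho)\ge6(3+\ln^2\rho)\sqrt\rho\qquad(\rho>0),\tag{18}$$
and let $R(z)=\Lambda(1+\rho)\,\varphi\big((|z|-g\rho)_+\big)\,z/|z|$. The add-on is
$$\begin{aligned}
\dot\rho&=(|y|-\rho)_+-\omega\min\{\rho,(2\rho-|y|)_+\},\\
\dot z&=\operatorname{sat}_\rho G(s,y)-R(z),\\
\dot b&=\operatorname{sat}_\rho\big(\psi(s)(|y|+|z|)\big)-R(b),\\
w&=\operatorname{sat}_{\delta\rho}U(s,z).
\end{aligned}\tag{19}$$
The clock enters only through quantities bounded by $(3+s^2)\rho$. We set these to zero at $\rho=0$, which makes (19) continuous.

### Part II: Proof of (i)

**Step 1: Gain and stability.** Treating the cases $|y|\le\rho$ and $|y|>\rho$ separately gives $\dot\rho\le|y|-\sigma\rho$ for $\rho\geq0$. By (18), $|z|$ and $|b|$ do not increase while they exceed $2\rho_+$. Thus (2) holds with gain $\min\{\varepsilon,\varepsilon_0\}$.

The $L_\infty$ gain of (10) is at most $M^3/\lambda_1$, so the loop gain is at most $1/2$. This proves (11), forward completeness and Lyapunov stability.

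From now on there is no disturbance. We use repeatedly that $\dot s\le\omega$, with equality when $|y|\le\rho$.

**Step 2: Erasure.** For $t\ge1$, wherever $q=|z|-2\rho$ is positive,
$$\dot q\le\rho+2\omega\rho-\Lambda(1+\rho)\varphi(q+\rho)\le-3\varphi(q).$$
Here we used $\varphi(q+\rho)\ge(\varphi(q)+\sqrt\rho)/2$, (18) and its consequence $\Lambda\ge9$. The same holds for $b$. Hence $|z|,|b|\le2\rho$ for $t\ge2$. All times below are at least $2$.

A *passage* of a clock interval is a time interval during which $s$ stays in that clock interval, starting at its left end and finishing at its right end. The clock need not be monotone.

A passage of stage 0 or 6 lasts at least $1/\Omega_k$. Let $\rho_-$ be the least value of $\rho$ on that stage. During the passage, $|z|\le2e\rho_-$ and $\frac d{dt}|z|\le-\Lambda(1+\rho_-)\sqrt{|z|}$. By (18), $z$ vanishes within time
$$\frac{2\sqrt{2e\rho_-}}{\Lambda(1+\rho_-)}<\frac1{\Omega_k}.$$
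The same applies to $b$. So every passage of stage 0 or 6 ends with $z=0$ and $b=0$.

**Step 3: Shutdown.** Suppose $x=0$ and $z=0$ at some time. They remain zero while $\rho>0$, by Lemma 1(a) and Gronwall's inequality. Once $\rho=0$ as well, the whole state remains zero, because $|w|\le\delta\rho$ and $\dot\rho\le|y|$.

While $\rho>0$, we have $\dot s=\omega\ge\sigma$. Within time $11T_s$, a passage of stage 0 erases $b$ permanently. After that, $\omega\ge\min\{\Omega_k,\Omega_{k+1}\}$ on period $k$. So $s$ reaches $+\infty$ within time $20\sum_{k\in\mathbb Z}\Omega_k^{-1}<70$.

The whole state therefore vanishes within $11T_s+70$. It remains to reach $(x,z)=0$.

**Step 4: Thresholds.** Call a time *small* if $s$ lies in stage 2 of some period $k$ and $|x|+|z|\le\gamma_k$.

In period $k$, the growth rate of $|x|+|z|$ is bounded by a constant that does not depend on $\ell_k$. Choose $\gamma_k>0$ so small that, for $8T_s$ time units after a small time and while $s$ stays in period $k$,
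$$|y|,\ |z|,\ |G|\le r_k,\qquad |U|\le\delta r_k.$$
After a small time, $\dot s=\omega\ge\sigma$ until the period ends, and stage 6 erases $z$. In stage 8, $\dot s=\Omega_k$, the saturations are inactive, and $R(z)=0$. Lemma 1 gives $x=0$ at the end of stage 8. The next stage 0 erases $z$. Thus $(x,z)=0$ within $9T_s$ of any small time.

Next consider a passage of stage 2 that starts with $b\ge0$ and contains no small time. It contains a passage of the middle third of the stage, of duration at least $1/(3\Omega_k)$, ending at some time $t'$. There $w=0$, $\psi=1$ and $|z|$ is nonincreasing. So the input accumulated by $b$ is at least
$$\int_0^{1/(3\Omega_k)}\min\big\{r_k,\ |Ce^{-Ar}x(t')|+|z(t')|\big\}\,dr .$$
Since $|x(t')|+|z(t')|>\gamma_k$, observability and compactness give a positive lower bound depending only on $k$, $\gamma_k$ and $\Sigma$. Let $\ell_k$ be the smaller of this bound and $r_k$.

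On stages 2–4, $b$ can decrease only while $b>\rho\ge r_k$. Hence $b\ge\ell_k$ from the end of the passage for as long as $s$ stays in stages 2–4.

**Step 5: The envelope overtakes the state.** Put $t_1=3+\lambda^{-1}\ln(1/\delta)$ and $\bar t=t_1+20T_s$. If $[2,\bar t]$ contains a small time, Step 4 applies. Assume it does not.

Any passage of a period within $[2,\bar t]$ begins with a passage of stage 0, after which $b\ge0$. It later contains a passage of the union of stages 2–4. This begins with a passage of stage 2 and ends with one of stage 4. By Step 4, $\omega=\sigma$ on the latter. So each passage of a period lasts at least $T_s$. Counting complete periods gives
$$\rho(t')\le e^{20+10\sigma(t-t')}\rho(t),\qquad 2\le t'\le t\le\bar t.\tag{20}$$

We claim that $|x(2)|\le c_1\rho(3)$, with $c_1$ depending only on $\Sigma$. Let $\bar\rho=\max_{[2,3]}\rho$. Then $\bar\rho\le e^{30}\rho(3)$, and $|w|\le\bar\rho$ on $[2,3]$.

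Suppose $|x(2)|>c\bar\rho$ with $c$ large. Observability and compactness give $\max_{[2,3]}|y|\ge2c'|x(2)|$, and $|\dot y|\le c''|x(2)|$ on $[2,3]$, where $c',c''>0$ depend only on $\Sigma$. Hence $|y|\ge c'|x(2)|\ge2\bar\rho$ on an interval of length $\min\{c'/c'',1/2\}$. There $\dot\rho=|y|-\rho\ge c'|x(2)|/2$. For large $c$ this drives $\rho$ above $\bar\rho$, which proves the claim.

If $\rho(3)=0$, the whole state is already zero at $t=2$. Otherwise $\rho>0$ on $[3,\bar t]$, by (20). Variation of constants, (20) and $10\sigma\le\lambda_1-\lambda$ then give
$$|x(t)|\le c_2(e^{-\lambda t}+\delta)\rho(t),\qquad 3\le t\le\bar t,\tag{21}$$
with $c_2$ independent of $T_s$ and $\delta$.

**Step 6: The slow run succeeds.** Require $2Mc_2\varepsilon_0\le1$. On $[t_1,\bar t]$, (21) gives $|x|\le2c_2\delta\rho$, and therefore $|y|\le\rho$. So $\dot s=\omega\ge\sigma$, and a full period is traversed monotonically in this interval.

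Stage 4 of that period starts with $z=0$ and has $\dot s=\sigma$. During its first $T_s-1$ time units, $w=0$ and $z=0$. Let $\rho_-$ be the final value of $\rho$ in the stage. When its last time unit begins,
$$|x|\le2eMc_2\,e^{-\lambda_1(T_s-1)}\,\delta\rho_- .$$
By Gronwall's inequality, $|z|$, $|G|$ and $|U|$ are at most $c_3e^{-\lambda_1T_s}\delta\rho_-$ during that unit. The constant $c_3$ is independent of $T_s$ and $\delta$.

Require $c_3e^{-\lambda_1T_s}\le1$. Then the saturations are inactive and $R(z)=0$. Lemma 1 gives $x=0$ at the end of stage 4, and stage 6 erases $z$.

In all cases, $(x,z)=0$ by time $\bar t+9T_s$. By Step 3, the whole state vanishes by time $t_1+40T_s+70$. Since $\delta\ge\sigma\varepsilon_0\varepsilon$, this is at most $\lambda^{-1}\ln(1/\varepsilon)+c_\lambda$.

### Part III: Proof of (ii)

Choose a triple and a unit left eigenvector $a$ of $A$ whose eigenvalue has real part $-\lambda_0$. Choose a real unit vector $x(0)$ with $|ax(0)|\ge1/2$.

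For $\varepsilon\le\lambda_1/(2M^3)$, the small-gain estimate gives $|x|\le2M$ and $|w|\le2M^2\varepsilon$. If $x(T)=0$, variation of constants for $ax$ yields
$$\tfrac12e^{-\lambda_0T}\le2M^3\varepsilon/\lambda_0.$$
This is (ii). An add-on started at rest satisfies the hypothesis of (ii). Letting $\lambda\uparrow\lambda_0$ in (i) gives the final assertion. ∎

## Appendix D: Proof of Theorem 4

We use two facts about definable sets [20, Ch. 4]. First, a nonempty set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. Second, a family of one-dimensional fibers over a base of dimension $k$ has dimension $k+1$.

**Step 1: Generic directions.** Let $q(x)=u(x)/(|x|+|u(x)|)$ for $x\ne0$. The set
$$X=\{(r,d,q(rd)):\ 0<r<1,\ |d|=1\}$$
is definable and has dimension $n$. The fiber of $\overline X\setminus X$ over $(0,d)$ is the set of cluster values of $q(rd')$ as $(r,d')\to(0,d)$. By continuity of $q$, it is a nonempty compact interval.

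By the two facts, this interval is a single point $q_0(d)$ outside a set of directions whose closure has dimension at most $n-2$. That set is nowhere dense in the sphere. The definable sets $\{q_0=1\}$ and $\{q_0=-1\}$ also have nowhere dense boundaries.

So, for an open dense set of unit vectors $b$, each of $b$ and $-b$ has a neighborhood of directions on which one of three alternatives holds uniformly as $x\to0$. Either $u(x)/|x|$ is bounded, or it tends to $+\infty$, or it tends to $-\infty$.

**Step 2: Dynamics.** Let $B$ be a positive multiple of such a $b$, and write $x=rb+\xi$ with $\xi\perp b$. Put $V_\pm=\pm r-|\xi|/\gamma$. Take $\gamma>0$ so small that the cones $\mathcal C_\pm=\{V_\pm\ge0\}$ lie within those neighborhoods. Almost everywhere along solutions,
$$|\dot\xi|\le|A||x|,\qquad \big|\dot V_\pm\mp|B|\,u(x)\big|\le(1+1/\gamma)|A||x| .$$

Call $\mathcal C_\pm$ *outward* if $\pm u/|x|\to+\infty$ on it, and *inward* if $\pm u/|x|\to-\infty$ on it. Work in a sufficiently small fixed ball.

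In an outward cone, $\dot V_\pm\ge|x|\ge V_\pm$. Every solution starting at a nonzero point of its axis therefore leaves the ball, and the origin is unstable.

Suppose neither cone is outward, and start at a small $x(0)\ne0$ orthogonal to $b$. In an inward cone $\dot V_\pm\le0$, so the solution cannot enter its interior while it stays in the ball.

Let $V=\max\{|r|,|\xi|/\gamma\}$. Whenever $|r|>|\xi|/\gamma$, the solution lies in a cone on which $|u|\le c|x|$. At all other times $V=|\xi|/\gamma$. In both cases $|\dot V|\le c'V$ almost everywhere. So the solution cannot reach the origin in finite time without leaving the ball. This excludes finite-time stability. ∎
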